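# Self-normalized portmanteau tests for overfitted multiplicative seasonal ARMA models with uncorrelated but non-independent error terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the self-normalized portmanteau tests when a weak seasonal ARMA (SARMA) model is identifiable but has larger orders than necessary. The asymptotic covariance matrix of the $m$ residual autocorrelations is then in general singular. Let $d$ be the number of superfluous nonseasonal orders. The Box–Pierce statistic keeps its tabulated limit, unless the seasonal part is also overfitted and a multiple of the period lies in $(m,m+d]$. In that case we find the exact range of its asymptotic rejection probability. The Ljung–Box statistic is not asymptotically equivalent to it. Apart from one extreme configuration that we leave aside, it diverges under the null hypothesis whenever $m>3d>0$, and we find the exact rate.

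**AMS subject classifications:** Primary 62M10, 62F03, 62F05.

**Keywords:** Box–Pierce and Ljung–Box tests, overfitting, self-normalization, singular covariance matrix, weak SARMA models.

## 1. Introduction

Consider the SARMA$(p,q)(P,Q)_s$ model with period $s\ge2$,
$$a_{\theta_0}(L)\mathbf a_{\theta_0}(L)X_t=b_{\theta_0}(L)\mathbf b_{\theta_0}(L)\epsilon_t,\qquad t\in\mathbb Z. \tag{1}$$
Here $L$ is the lag operator, and $\theta$ collects the $p+q+P+Q\ge 1$ coefficients of
$$a_\theta(z)=1-\sum_{i=1}^pa_iz^i,\quad b_\theta(z)=1-\sum_{i=1}^qb_iz^i,\quad \mathbf a_\theta(z)=1-\sum_{i=1}^P\mathbf a_iz^{si},\quad \mathbf b_\theta(z)=1-\sum_{i=1}^Q\mathbf b_iz^{si}.$$
The model is called *strong* if the errors are independent and identically distributed (iid), and *weak* if one only assumes

**(A0):** The $\epsilon_t$ are centered and uncorrelated, with common variance $\sigma_0^2>0$.

A fitted model is usually checked through its first $m$ residual autocorrelations, following Box and Pierce [6] and Ljung and Box [17]. The distribution of these autocorrelations is given in [19] for strong seasonal models, in [13] for several seasonal periods, and in [10] for weak ARMA models. In the weak case it involves a long-run variance. Boubacar Maïnassara and Saussereau [5] removed this nuisance parameter by the self-normalization of [15, 18]. Boubacar Maïnassara and Ilmi Amir [4] extended their method to model (1); see also [3] for long memory. Both [4] and [5] propose a Box–Pierce statistic $Q_m^{\rm SN}$ and a Ljung–Box statistic $\tilde Q_m^{\rm SN}$, and refer them to the same tabulated law $\mathcal U_m$.

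The null hypothesis of these tests is that the orders are large enough. It therefore contains overfitted models, which an analyst meets whenever a precautionary coefficient turns out to be zero. We measure overfitting by
$$d=p+q-\deg(a_{\theta_0}b_{\theta_0}),\qquad \mathbf d=P+Q-\tfrac1s\deg(\mathbf a_{\theta_0}\mathbf b_{\theta_0}).$$
The assumptions of [4] allow $d>0$ and $\mathbf d>0$. The proofs, however, invert the asymptotic covariance matrix of the residual autocorrelations, and overfitting makes this matrix singular. **Do the two tests keep their level when the model is overfitted?**

For $Q_m^{\rm SN}$ the answer depends on $m$ modulo $s$. Call $m$ *resonant* if
$$\mathbf d\ge1\quad\text{and}\quad\{m+1,\dots,m+d\}\text{ contains a multiple of }s. \tag{2}$$
We prove that the limit is $\mathcal U_m$ for every admissible noise if and only if $m$ is not resonant. For resonant $m$ the limit is still $\mathcal U_m$ under iid errors, but not under all martingale difference errors, and we determine every possible asymptotic rejection probability. This failure requires both the multiplicative seasonal structure and dependent errors.

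For $\tilde Q_m^{\rm SN}$ the answer is mostly negative, even under Gaussian iid errors. Its weights differ from one by $O(1/n)$, yet it is of exact order $n^{\kappa-3}$ once an explicit integer $\kappa$, roughly $m/d$, exceeds three.

The closest earlier work is the following.

- Duchesne and Francq [8] handle a singular covariance matrix of residual autocorrelations by generalized inverses (see also [2]). This changes the statistic, whereas we study the unmodified ones.
- Newbold [20] related the quadratic form in the residual autocorrelations of an ARMA model to Godfrey's Lagrange multiplier test [12]. Our change of basis in the nonresonant case follows this idea. Resonance is the situation in which the resulting basis degenerates.
- Dufour, Renault and Zinde-Walsh [9] show that Wald statistics for polynomial restrictions may have nonstandard limits, or diverge, at singular points. We borrow their idea of rescaling each direction at its own rate. Their results do not cover the statistics considered here.
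- Amengual, Bei and Sentana [1] study seasonal autoregressions with singular information matrix. Here the information matrix is invertible and the estimator is regular.

Section 2 gives the assumptions and the estimator. Section 3 states the results, Section 4 works out examples, and Section 5 concludes. The proofs are in the appendix.

## 2. Estimating overfitted weak SARMA models

Put $\pi_\theta=a_\theta\mathbf a_\theta/(b_\theta\mathbf b_\theta)$ and $\lambda_\theta=\partial\log\pi_\theta/\partial\theta$. The coordinates of $\lambda_\theta$ are the functions $-z^i/a_\theta$, $z^i/b_\theta$, $-z^{si}/\mathbf a_\theta$ and $z^{si}/\mathbf b_\theta$. The parameter space $\Theta$ is compact, and for $\theta\in\Theta$ the four polynomials have no zero in the closed unit disk. Let $\alpha_\epsilon(k)$ be the strong mixing coefficients of the noise.

**(A1):** The noise is strictly stationary and ergodic.

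**(A2):** The point $\theta_0$ is interior to $\Theta$, $\pi_\theta\ne\pi_{\theta_0}$ for $\theta\ne\theta_0$, and the coordinates of $\lambda_{\theta_0}$ are linearly independent.

**(A3):** For some $\nu>0$, $\mathbb E|\epsilon_t|^{4+2\nu}<\infty$ and $\sum_k\alpha_\epsilon(k)^{\nu/(2+\nu)}<\infty$.

Assumption (A2) says that $\theta_0$ is identifiable and that the information matrix is invertible. It allows overfitting, as long as no cancelling factors arise.

For power series $f,g$ with geometrically decaying coefficients and no constant term, let
$$\Omega(f,g)=\sigma_0^{-4}\sum_{k\in\mathbb Z}\operatorname{Cov}\{\epsilon_t\,f(L)\epsilon_t,\ \epsilon_{t-k}\,g(L)\epsilon_{t-k}\}.$$
The series converges by (A3) and Davydov's inequality [7]. The last assumption rules out degeneracies caused by the noise itself.

**(A4):** $\Omega(f,f)>0$ for every such $f$ that is rational and nonzero.

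It holds for martingale differences with almost surely positive conditional variance, because then $\sigma_0^4\Omega(f,f)=\mathbb E\,\epsilon_t^2\{f(L)\epsilon_t\}^2$.

Given $X_1,\dots,X_n$, let $e_t(\theta)$ be obtained by applying $\pi_\theta(L)$ to the sequence $X_t1_{\{t\ge1\}}$. Thus $e_t(\theta)=0$ for $t\le0$. The quasi-maximum likelihood estimator $\hat\theta_n$ minimizes $\sum_{t=1}^ne_t^2(\theta)$ over $\Theta$. It is consistent and asymptotically normal (see [4, 11], and Lemma 4 below). We write $\hat e_t=e_t(\hat\theta_n)$ and $\dot e_t=\partial e_t(\hat\theta_n)/\partial\theta=\lambda_{\hat\theta_n}(L)\hat e_t$.

## 3. Diagnostic checking in overfitted weak SARMA models

Throughout, (1) and (A0)–(A4) hold and $m\ge1$ is fixed. Define
$$\hat\gamma_m=\frac1n\sum_{t=1}^n(\hat e_{t-1},\dots,\hat e_{t-m})'\hat e_t,\qquad \hat\Phi_m=\frac1n\sum_{t=1}^n(\hat e_{t-1},\dots,\hat e_{t-m})'\dot e_t',$$
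$$\hat v_t=\hat e_t\Big\{(\hat e_{t-1},\dots,\hat e_{t-m})'-\hat\Phi_m\Big(\frac1n\sum_{j=1}^n\dot e_j\dot e_j'\Big)^{-1}\dot e_t\Big\}.$$
The vector $\hat v_t$ is denoted $\hat\Lambda\hat w_t$ in [4]. With $\bar v$ its sample mean, put $\hat S_t=\sum_{j=1}^t(\hat v_j-\bar v)$ and $\hat C_m=n^{-2}\sum_{t=1}^n\hat S_t\hat S_t'$. The statistics of [4, 5] are
$$Q_m^{\rm SN}=n\hat\gamma_m'\hat C_m^{-1}\hat\gamma_m,\qquad \tilde Q_m^{\rm SN}=n\hat\gamma_m'\Delta\hat C_m^{-1}\Delta\hat\gamma_m,\qquad \Delta=\operatorname{diag}\Big(\sqrt{\tfrac{n+2}{n-h}}\Big)_{1\le h\le m}.$$

For a standard Brownian motion $B_m$ in $\mathbb R^m$, set
$$V_m=\int_0^1\{B_m(r)-rB_m(1)\}\{B_m(r)-rB_m(1)\}'dr,\qquad \mathcal U_m=B_m(1)'V_m^{-1}B_m(1),$$
and let $\Gamma_m$ be the first diagonal entry of $V_m^{-1}$. The matrix $V_m$ is almost surely invertible, independent of $B_m(1)$, and rotation invariant in law. Hence $\mathcal U_m$ has the law of $\chi_m^2\Gamma_m$. In all products of this kind the factors are independent, and $\chi_0^2=0$.

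### 3.1. Degeneracy of the residual autocovariances

Let $K=\{1,\dots,d\}\cup\{s,2s,\dots,\mathbf ds\}$.

**Proposition 1.** *If $\mathbf d\ge1$, then $d<s$. The vector $\sqrt n\hat\gamma_m$ has a centered Gaussian limit. The kernel of its covariance matrix is spanned by the coordinate vectors with indices in $K\cap\{1,\dots,m\}$. Nevertheless, $\hat C_m$ is invertible with probability tending to one.*

The limit is thus degenerate exactly when $d\ge1$, or when $\mathbf d\ge1$ and $m\ge s$. Both statistics remain well defined.

### 3.2. Asymptotic distribution of the Box–Pierce statistic

If $m$ is resonant, the multiple of $s$ in (2) is unique because $d<s$, and we call it $m_*$. Otherwise we put $m_*=m$.

**Theorem 2.**

*(i) If $m$ is not resonant, or if the noise is iid, then $Q_m^{\rm SN}\xrightarrow{\rm d}\mathcal U_m$.*

*(ii) If $m$ is resonant, $Q_m^{\rm SN}$ still converges in distribution. Fix $\theta_0$ and $x>0$. As the noise ranges over all processes satisfying the assumptions, the set of values of $\lim_n\mathbb P(Q_m^{\rm SN}>x)$ is exactly the open interval*
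$$\Big(\mathbb P(\chi^2_{m-1}\Gamma_m>x),\ \ \mathbb P(\chi^2_{m_*}\Gamma_m>x)\Big). \tag{3}$$
*Each value is attained by a finitely dependent, conditionally Gaussian martingale difference sequence whose conditional variance is bounded above and away from zero.*

Part (i) shows that no degree of freedom is lost, although the rank drops. The statistic replaces the lags in $K$ by the next $d$ lags after $m$ and the next $\mathbf d$ seasonal lags after $m$. Resonance occurs when these two lists share a lag. One of the directions being tested is then random, and is determined by the estimation error.

Part (ii) shows that Theorem 4 of [4] needs an additional condition. **It is enough to take $m$ to be a multiple of $s$**, since such an $m$ is never resonant. There is also no resonance when $P=Q=0$.

### 3.3. Asymptotic behaviour of the Ljung–Box statistic

Put $\mathbf m=\lfloor m/s\rfloor$ and
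$$\kappa=\begin{cases}\lceil m_*/d\rceil&\text{if }d\ge1,\\ \lceil\mathbf m/\mathbf d\rceil&\text{if }d=0<\mathbf d,\\ 0&\text{if }d=\mathbf d=0.\end{cases}$$

**Theorem 3.** *In (ii) and (iii), assume that $\mathbf d=0$ or $d\ne s-1$.*

*(i) If $\kappa\le2$, then $\tilde Q_m^{\rm SN}-Q_m^{\rm SN}\to0$ in probability.*

*(ii) If $\kappa=3$, then $\tilde Q_m^{\rm SN}$ converges in distribution. For iid noise, $\lim_n\mathbb P(\tilde Q_m^{\rm SN}>x)>\mathbb P(\mathcal U_m>x)$ for every $x>0$.*

*(iii) If $\kappa\ge4$, then $n^{3-\kappa}\tilde Q_m^{\rm SN}$ converges in distribution to a random variable with values in $(0,\infty)$. In particular, the test rejects the true null hypothesis with probability tending to one.*

Under this assumption and for iid noise, the Ljung–Box test therefore has its nominal asymptotic level if and only if $\kappa\le2$. The theorem includes the univariate ARMA test of [5], obtained for $P=Q=0$.

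## 4. Illustrations

The examples below are analytical and use no simulation.

### 4.1. An AR(1) model fitted to white noise

Here $d=1$, $\mathbf d=0$ and $\kappa=m$. With zero presample values,
$$\sum_{h=1}^m\hat a^{h-1}\hat e_{t-h}=X_{t-1}-\hat a^mX_{t-m-1}.$$
Estimation removes the term $X_{t-1}$ from both $\hat\gamma_m$ and $\hat v_t$. The very small factor $\hat a^m$ then cancels in $Q_m^{\rm SN}$, and the weights $\Delta$ destroy this cancellation. For iid noise and $m\ge4$,
$$n^{3-m}\tilde Q_m^{\rm SN}\xrightarrow{\rm d}\frac{Y_2^2}{4Y_1^{2m-2}}\,\Gamma_m, \tag{4}$$
where $Y_1,Y_2$ are independent standard normal variables.

The coefficient need not be exactly zero. Let $m\ge4$, and let the true coefficient be $a_n\to0$, with $\sqrt n|a_n|\to\infty$. Then $Q_m^{\rm SN}\xrightarrow{\rm d}\mathcal U_m$. The statistic $\tilde Q_m^{\rm SN}$ has the same limit if $n|a_n|^{m-1}\to\infty$, and diverges if $n|a_n|^{m-1}\to0$. The boundary $n^{-1/(m-1)}$ shrinks very slowly: it is about $0.5$ for $n=2000$ and $m=12$.

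Our results concern the statistics exactly as defined in [4, 5], and small changes of implementation matter. For instance, add $1/n$ to the first entry of $\hat\Phi_m$. For iid noise, a zero coefficient and $m\ge3$, both statistics then converge to $\chi^2_{m-1}\Gamma_m$. This change hides the divergence but does not restore the law $\mathcal U_m$. The claims of this subsection are proved in Section A.5.

### 4.2. An overfitted seasonal moving average

The Monte Carlo design of [4] is $X_t=(1+0.6L)(1+0.7L^s)\epsilon_t$ with $s\in\{4,12\}$, and it is fitted there with its exact orders. Suppose that a SARMA$(1,1)(1,1)_s$ model is fitted instead. Then (A2) holds and $d=\mathbf d=1$.

The lag $m$ is resonant if and only if $s$ divides $m+1$. Among the values $m\in\{4,8,12,15,18,20\}$ used in [4], the Box–Pierce test loses its distribution-free limit only for $(s,m)=(4,15)$. The Ljung–Box statistic diverges for all of them.

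### 4.3. The size of the distortion at resonance

Fit a SARMA$(1,0)(1,0)_2$ model to white noise and take $m=1$. Modulo the two coordinates of $\dot e_t$, the residual $\hat e_{t-1}$ equals
$$\hat a\,(\hat{\mathbf a}X_{t-4}-\hat aX_{t-3}).$$
The statistic thus tests a combination of lags 3 and 4 whose weights are estimated from lags 1 and 2. Under weak noise, the sample autocovariances at these four lags may be correlated.

For $m=1$ the interval (3) is explicit, since $\Gamma_1=1/V_1$ and $\mathbb Ee^{-xV_1/2}=(\sqrt x/\sinh\sqrt x)^{1/2}=:\Psi(x)$. At the 5% critical value $x=45.4$ of [18], the interval is $(0,\Psi(x))\approx(0,0.13)$.

For a SARMA$(3,0)(1,0)_4$ model fitted to white noise, the upper end is $\Psi(x)-x\Psi'(x)\approx0.31$. For SARMA$(s-1,0)(1,0)_s$ it is $\mathbb P(\chi_s^2\Gamma_1>x)$, which tends to one as $s\to\infty$.

## 5. Conclusion

The self-normalized Box–Pierce test, with $m$ a multiple of the period, has the correct asymptotic level at every parameter satisfying (A2), overfitted or not. For other values of $m$, condition (2) says exactly when this property is lost, and (3) says by how much. The Ljung–Box weights should not be used with this normalization. We have not determined the exact order of $\tilde Q_m^{\rm SN}$ when $\mathbf d\ge1$ and $d=s-1$. Models with several seasonal periods, where more than two lists of lags can meet, also remain to be studied.

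## Appendix A. Proofs

The statistics are scale invariant, so we take $\sigma_0=1$. Identities involving $\hat\theta_n$ are meant on events whose probability tends to one.

### A.1. A uniform expansion

Choose $\varrho>1$ such that, for all $\theta\in\Theta$, the four polynomials have no zero in $|z|\le\varrho$. Write $f[h]$ for the coefficient of $z^h$ in $f$. Let $\mathcal A$ be the Banach algebra of real power series with norm $\|f\|=\sum_h|f[h]|\varrho^h$, and let $\mathcal A_0=\{f\in\mathcal A:f[0]=0\}$. The maps $\theta\mapsto\pi_\theta,\lambda_\theta$ are smooth in this norm. Put
$$\langle f,g\rangle=\sum_hf[h]g[h],\qquad\langle f,g\rangle_n=\frac1n\sum_{t=1}^n\{f(L)\hat e_t\}\{g(L)\hat e_t\}.$$

Let $T_\theta$ be the span of the coordinates of $\lambda_\theta$, and write $T=T_{\theta_0}$, $\lambda=\lambda_{\theta_0}$. Let $\Pi$ be the orthogonal projection on $T$ for $\langle\cdot,\cdot\rangle$, and $\Pi^\perp=I-\Pi$. Let $\Pi_n$ be the orthogonal projection on $T_{\hat\theta_n}$ for $\langle\cdot,\cdot\rangle_n$. For $f\in\mathcal A_0$ and $r\in[0,1]$, define
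$$\beta_n(f)(r)=\frac1{\sqrt n}\sum_{t=1}^{\lfloor nr\rfloor}\epsilon_t\,f(L)\epsilon_t,\qquad G_n(f)(r)=\frac1{\sqrt n}\sum_{t=1}^{\lfloor nr\rfloor}\hat e_t\,f(L)\hat e_t,\qquad\ell_n(f)=G_n(f)(1).$$
Functions of $r$ are measured in the $L^2$ norm of Lebesgue measure plus a unit mass at $r=1$.

**Lemma 4.**

*(a) On every finite-dimensional subspace of $\mathcal A_0$, $\beta_n$ converges in distribution to a linear family $\mathbb B$ of Brownian motions with covariance $\min(r,r')\Omega(f,g)$.*

*(b) The form $\ell_n$ vanishes on $T_{\hat\theta_n}$, and $\sqrt n(\hat\theta_n-\theta_0)=-\langle\lambda,\lambda'\rangle^{-1}\beta_n(\lambda)(1)+o_{\mathbb P}(1)$.*

*(c) Uniformly over the unit ball of $\mathcal A_0$, we have $\beta_n(f)=O_{\mathbb P}(1)$, $\Pi_nf=\Pi f+o_{\mathbb P}(1)$ and*
$$G_n(f)(r)=\beta_n(f)(r)-r\beta_n(\Pi f)(1)+o_{\mathbb P}(1).$$

*Proof.* For $f,g\in\mathcal A$, let
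$$\beta_n(f,g)(r)=\frac1{\sqrt n}\sum_{t=1}^{\lfloor nr\rfloor}\big[\{f(L)\epsilon_t\}\{g(L)\epsilon_t\}-\langle f,g\rangle\big].$$
By Davydov's inequality [7], the autocovariance of $(\epsilon_{t-i}\epsilon_{t-j})_t$ at lag $k>|i-j|$ is at most $C\alpha_\epsilon(k-|i-j|)^{\nu/(2+\nu)}$ in modulus. Hence $\mathbb E\,\beta_n(z^i,z^j)(r)^2\le C(1+|i-j|)$. The norm of the bilinear map $\beta_n$ is at most $\sum_{i,j}\varrho^{-i-j}\|\beta_n(z^i,z^j)\|$, so it has bounded expectation.

By [14], a centered stationary sequence with a moment of order $2+\nu$, with $\sum_k\alpha(k)^{\nu/(2+\nu)}<\infty$ and with positive long-run variance satisfies the functional central limit theorem. Apply this to the linear combinations of $(\epsilon_t\epsilon_{t-h})_{1\le h\le k}$. Since mixing makes the increments of any joint limit independent, we obtain (a) for polynomials. The norm bound extends it to $\mathcal A_0$ by truncation.

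Let $\omega_\theta=\pi_\theta/\pi_{\theta_0}$ and $\bar X_t=\sum_{j\ge0}\varrho^{-j}|X_{t-j}|$. The variables $f(L)e_t(\theta)$ and $(f\omega_\theta)(L)\epsilon_t$ are bounded by $C\|f\|\bar X_t$, and differ by at most $C\|f\|\varrho^{-t}\bar X_0$. Moreover $\sum_{t\ge1}\varrho^{-t}\bar X_0\bar X_t$ is integrable. So, uniformly in $\theta$, $r$ and $\|f\|,\|g\|\le1$,
$$\frac1{\sqrt n}\sum_{t=1}^{\lfloor nr\rfloor}\{f(L)e_t(\theta)\}\{g(L)e_t(\theta)\}=\frac{\lfloor nr\rfloor}{\sqrt n}\langle f\omega_\theta,g\omega_\theta\rangle+\beta_n(f\omega_\theta,g\omega_\theta)(r)+O_{\mathbb P}(n^{-1/2}). \tag{5}$$

With $f=g=1$, this shows that $n^{-1}\sum_te_t^2(\theta)$ converges uniformly to $\langle\omega_\theta,\omega_\theta\rangle$. Since $\omega_\theta[0]=1$, the limit is uniquely minimized at $\theta_0$, and $\hat\theta_n$ is consistent. The first-order condition then says that $\ell_n$ vanishes on $T_{\hat\theta_n}$. Also $\langle\cdot,\cdot\rangle_n\to\langle\cdot,\cdot\rangle$ in norm, whence $\Pi_n\to\Pi$.

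Put $\zeta_n=\sqrt n(\hat\theta_n-\theta_0)$. For $f\in\mathcal A_0$ we have $\langle\omega_\theta,f\omega_\theta\rangle=\langle\omega_\theta-1,f\omega_\theta\rangle$, and $\omega_\theta-1=\lambda'(\theta-\theta_0)+O(|\theta-\theta_0|^2)$. Thus (5) gives
$$G_n(f)(r)=\beta_n(f)(r)+r\langle f,\lambda'\zeta_n\rangle+o_{\mathbb P}(1)(1+|\zeta_n|)\|f\|.$$
Taking $r=1$ and for $f$ the coordinates of $\lambda_{\hat\theta_n}$ proves (b). Substituting (b) back proves (c). ∎

From now on $\xi(f)=\mathbb B(f)(1)$.

### A.2. A change of basis and proof of Proposition 1

Let $E_k=\operatorname{span}(z,\dots,z^k)$ and $\mathbf E_k=\operatorname{span}(z^s,\dots,z^{sk})$, both equal to $\{0\}$ for $k\le0$. We identify $E_m$ with $\mathbb R^m$. We consider $\mathbb B$ and $\xi$ on $\mathcal E=T+E_k$, with $k$ fixed and larger than all the lags used below. By (A4), $\Omega$ is positive definite on $\mathcal E$.

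**Step 1: the space $T$.** Put $c_\theta=a_\theta b_\theta$ and $\mathbf c_\theta=\mathbf a_\theta\mathbf b_\theta$. The nonseasonal coordinates of $\lambda_\theta$ lie in $c_\theta^{-1}E_{p+q}$, and the seasonal ones in $\mathbf c_\theta^{-1}\mathbf E_{P+Q}$. By (A2) and a count of dimensions, for $\theta$ near $\theta_0$,
$$T_\theta=c_\theta^{-1}E_{p+q}\oplus\mathbf c_\theta^{-1}\mathbf E_{P+Q}. \tag{6}$$
Euclidean division gives
$$E_{p+q}=c_{\theta_0}E_d\oplus E_{p+q-d},\qquad\mathbf E_{P+Q}=\mathbf c_{\theta_0}\mathbf E_{\mathbf d}\oplus\mathbf E_{P+Q-\mathbf d}. \tag{7}$$
Hence $T$ is the direct sum of $E_d$, $\mathbf E_{\mathbf d}$ and a space of rational functions that vanish at zero and are bounded at infinity. The last space contains no nonzero polynomial. It follows that $d<s$ if $\mathbf d\ge1$, and that
$$\text{the polynomials in }T\text{ are the linear combinations of the }z^h,\ h\in K. \tag{8}$$
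By Lemma 4, $\sqrt nf'\hat\gamma_m=\ell_n(f)\xrightarrow{\rm d}\xi(\Pi^\perp f)$ for $f\in E_m$. With (A4) and (8), this gives the kernel in Proposition 1.

**Step 2: the superfluous factors.** By (A2), $\theta\mapsto(c_\theta,\mathbf c_\theta)$ is a local diffeomorphism at $\theta_0$ into $(1+E_{p+q})\times(1+\mathbf E_{P+Q})$. By (7), multiplication from $(1+E_{p+q-d})\times(1+E_d)$ to $1+E_{p+q}$ is a local diffeomorphism at $(c_{\theta_0},1)$. The same holds for the seasonal part.

So $c_\theta$ has a factor $\phi_\theta\in1+E_d$, and $\mathbf c_\theta$ has a factor $\psi_\theta\in1+\mathbf E_{\mathbf d}$. The map $\theta\mapsto(\phi_\theta,\psi_\theta)$ is smooth, equals $(1,1)$ at $\theta_0$, and has a surjective derivative there. With $\delta=n^{-1/2}$, write
$$\phi=\phi_{\hat\theta_n}=1-\delta A_n,\qquad\psi=\psi_{\hat\theta_n}=1-\delta\mathbf A_n.$$
By (6), $T_{\hat\theta_n}$ contains $\phi^{-1}E_d$ and $\psi^{-1}\mathbf E_{\mathbf d}$.

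By Lemma 4(b), $(A_n,\mathbf A_n)$ converges jointly with $\beta_n$ to a pair $(A,\mathbf A)$ whose coefficients are $\xi(t_h)$, $h\in K$. Here the $t_h$ are linearly independent elements of $T$ that do not depend on the noise. In particular, all these coefficients are almost surely nonzero.

**Step 3: division.** Suppose $d\ge1$. For $h\ge1$, put $j=\lceil h/d\rceil-1$. The polynomials $z^eA_n^i$, with $1\le e\le d$ and $i\ge0$, vanish at zero and take every positive degree exactly once. Hence
$$z^h=\sum_{i=0}^jU_iA_n^i,\qquad U_i\in E_d,\quad\deg U_j=h-jd. \tag{9}$$
The $U_i$ are continuous functions of $A_n$ on $\{A_n[d]\ne0\}$, so they converge jointly with it.

Put $u=\sum_i\delta^{-i}U_i\in E_d$. Then $z^h-u=\sum_i\delta^{-i}U_i\{(\delta A_n)^i-1\}$ is divisible by $\phi$. Therefore
$$\frac{z^h}\phi=f+\frac u\phi,\qquad f\in E_{h-d},\quad\|f\|=O_{\mathbb P}(\delta^{-j}),\quad\delta^ju=U_j+O_{\mathbb P}(\delta). \tag{10}$$
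When $\mathbf d\ge1$ and $s$ divides $h$, the same argument in the variable $z^s$ applies to $z^h/\psi$. It gives $j=\lceil h/(s\mathbf d)\rceil-1$ and $f\in\mathbf E_{h/s-\mathbf d}$.

**Step 4: the new basis.** Let
$$K_1=\big(\{1,\dots,m+d\}\cup\{s,2s,\dots,(\mathbf m+\mathbf d)s\}\big)\setminus K.$$
This set has $m-1$ elements if $m$ is resonant, and $m$ elements otherwise. For $h\in K_1$, put
$$w_h=\begin{cases}z^h&\text{if }h\le m,\\ z^h/\phi&\text{if }m<h\le m+d,\\ z^h/\psi&\text{if }h>m+d.\end{cases}$$
If $m$ is resonant, add the element
$$w_*=\frac1\delta\Big(\frac{z^{m_*}}\psi-\frac{z^{m_*}}\phi\Big)=\frac{z^{m_*}(\mathbf A_n-A_n)}{\phi\psi}.$$
In both cases we have $m$ elements $w$. By (10), each is the sum of some $f_w\in E_m$ and an element of $T_{\hat\theta_n}$. By Lemma 4(c), the elements $(I-\Pi_n)f_w=(I-\Pi_n)w$ converge jointly in distribution to limits $g_w$, namely
$$g_h=\Pi^\perp z^h\quad(h\in K_1),\qquad g_*=\Pi^\perp\{z^{m_*}(\mathbf A-A)\}.$$

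Let $H$ be the span of these limits, and let $H_1$ be the span of the $g_h$, $h\in K_1$. By (8), the $\Pi^\perp z^h$ with $h\notin K$ are linearly independent. So $H=H_1$ has dimension $m$ in the nonresonant case.

In the resonant case, $z^{m_*}(\mathbf A-A)$ involves the lags in $m_*+K$. Those outside $K\cup K_1$ form the set
$$K_2=\{m+d+1,\dots,m_*+d\}\cup\{m_*+\mathbf ds\},\qquad|K_2|=m_*-m+1\ge2.$$
Consequently
$$H=H_1\oplus\mathbb R\sum_{h\in K_2}Z_h\Pi^\perp z^h,\qquad Z_h=\pm\,\xi(t_{h-m_*}), \tag{11}$$
with fixed signs. Again $\dim H=m$ almost surely.

It follows that the matrix $\mathsf F_n$ with columns $f_w$ is invertible with probability tending to one.

**Step 5: the normalization matrix.** For $f\in E_m$, the definition of $\hat v_t$ gives
$$f'\hat v_t=\hat e_t\,\{(I-\Pi_n)f\}(L)\hat e_t.$$
Let $\mathsf G_n$ be the vector with coordinates $G_n((I-\Pi_n)w)$. Since $\ell_n$ vanishes on $T_{\hat\theta_n}$, we have the exact identities
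$$\mathsf x_n:=\sqrt n\,\mathsf F_n'\hat\gamma_m=\mathsf G_n(1),$$
$$\mathsf C_n:=\mathsf F_n'\hat C_m\mathsf F_n=\int_0^1\Big\{\mathsf G_n(r)-\tfrac{\lfloor nr\rfloor}n\mathsf G_n(1)\Big\}\Big\{\mathsf G_n(r)-\tfrac{\lfloor nr\rfloor}n\mathsf G_n(1)\Big\}'dr.$$
By Lemma 4, $\mathsf G_n\xrightarrow{\rm d}(\mathbb B(g_w))_w$. Hence $(\mathsf x_n,\mathsf C_n)\xrightarrow{\rm d}(\mathsf x,\mathsf C)$, where $\mathsf x=(\xi(g_w))_w$ and $\mathsf C$ is the Gram matrix of the corresponding Brownian bridges.

The bridges $\mathbb B(f)(r)-r\xi(f)$, $f\in\mathcal E$, are independent of $\xi$, while the $g_w$ are functions of $\xi$. Condition on $\xi$ and pass to an $\Omega$-orthonormal basis of $H$. Then $\mathsf C$ becomes a copy of $V_m$, so it is almost surely invertible. This completes the proof of Proposition 1. ∎

### A.3. Proof of Theorem 2

For a linear form $l$ on a subspace $W\subset\mathcal E$, write $|l|_W^2=\sup\{l(g)^2:g\in W,\ \Omega(g,g)\le1\}$. We have $Q_m^{\rm SN}=\mathsf x_n'\mathsf C_n^{-1}\mathsf x_n$. The conditioning in Step 5 and the rotation invariance of $V_m$ give
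$$Q_m^{\rm SN}\xrightarrow{\rm d}|\xi|_H^2\,\Gamma_m. \tag{12}$$

**Part (i).** If $m$ is not resonant, $H$ is deterministic, so $|\xi|_H^2\sim\chi_m^2$. If the noise is iid, then $\Omega=\langle\cdot,\cdot\rangle$, and the restrictions of $\xi$ to $T$ and to its orthogonal complement are independent. The space $H$ lies in that complement and is determined by $\xi|_T$. Conditionally on $\xi|_T$, we again have $|\xi|_H^2\sim\chi_m^2$. (Conditioning of this kind is familiar from [16].)

**Part (ii): the bounds.** Let $H_2=\operatorname{span}\{\Pi^\perp z^h:h\in K_2\}$. By (11),
$$H_1\subsetneq H\subsetneq H_1\oplus H_2.$$
The outer spaces are deterministic, with dimensions $m-1$ and $m_*$. Thus $|\xi|_H^2$ lies between $|\xi|^2_{H_1}\sim\chi^2_{m-1}$ and $|\xi|^2_{H_1\oplus H_2}\sim\chi^2_{m_*}$.

Given $\xi|_T$, the space $H$ is fixed, and the restriction of $\xi$ to $H_1\oplus H_2$ has an everywhere positive density. So the limit in (12) has no atoms. Moreover, for each $y>0$, both events
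$$\{|\xi|_{H_1}^2<y<|\xi|_H^2\}\quad\text{and}\quad\{|\xi|_H^2<y<|\xi|^2_{H_1\oplus H_2}\}$$
have positive probability. Therefore $\mathsf p(\Omega):=\mathbb P(|\xi|_H^2\Gamma_m>x)$ lies in the open interval (3).

**The bounds are sharp among covariance forms.** Through (11), the number $\mathsf p(\Omega)$ is defined for every positive definite form $\Omega$ on $\mathcal E$. It is unchanged when $\Omega$ is multiplied by a positive constant. It is also continuous in $\Omega$, because $|\xi|_H^2$ is continuous in $(\Omega,\xi)$ on $\{Z\ne0\}$ and has no atoms.

Put $Y^{(i)}=(\xi(\Pi^\perp z^h))_{h\in K_i}$ for $i=1,2$. The vector $(Z,Y^{(1)},Y^{(2)})$ consists of the values of $\xi$ at linearly independent elements of $\mathcal E$. By choosing $\Omega$, we can thus give it any nondegenerate centered Gaussian law.

Take $Y^{(1)},Y^{(2)},Y^{(3)}$ independent and standard, and $Z=\mathsf OY^{(2)}+\tau Y^{(3)}$, where $\tau>0$ and $\mathsf O$ is a square matrix. Then
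$$|\xi|_H^2=|Y^{(1)}|^2+\frac{(Z'Y^{(2)})^2}{|Z|^2}.$$
Let $\tau\to0$. If $\mathsf O$ is the identity, the limit is $\chi^2_{m_*}$. If $\mathsf O$ is nonzero and skew-symmetric, which is possible since $|K_2|\ge2$, the limit is $\chi^2_{m-1}$. So $\mathsf p$ comes arbitrarily close to both ends of (3).

**Realization by martingale differences.** Choose $M$ so large that $\underline f=(f[1],\dots,f[M])'$ determines $f\in\mathcal E$. Let $(\eta_t)$ be iid standard normal, and let $(\upsilon_t)$ be an independent iid Bernoulli$(1/2)$ sequence. Put
$$\underline\eta_t=(\eta_{t-1},\dots,\eta_{t-M})',\qquad\iota_t=\upsilon_t\prod_{j=1}^M(1-\upsilon_{t-j}),\qquad\varpi=\mathbb E\iota_t>0.$$
For a bounded measurable $F\ge0$ with $\bar F:=\mathbb EF(\underline\eta_t)\le1$, define
$$\epsilon_t=\{1+\iota_tF(\underline\eta_t)\}^{1/2}\eta_t.$$
This is an $M$-dependent, conditionally Gaussian martingale difference sequence, and it satisfies all our assumptions. Its variance is $\sigma_0^2=1+\varpi\bar F$; rescaling it does not change $\Omega$.

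On $\{\iota_t=1\}$ we have $\epsilon_{t-h}=\eta_{t-h}$ for $1\le h\le M$. Given the sequence $(\upsilon_j)$, the sum $\sum_{h>M}f[h]\epsilon_{t-h}$ is centered and independent of $\underline\eta_t$. Hence
$$\sigma_0^4\Omega(f,f)=\varpi\,\underline f'\,\mathbb E\{F(\underline\eta_t)\underline\eta_t\underline\eta_t'\}\,\underline f+\sigma_0^2\langle f,f\rangle+\bar F\sum_{h>M}f[h]^2\,\mathbb E\{\iota_t(1+\iota_{t-h}\bar F)\}. \tag{13}$$
The last two terms add up to at most $4\langle f,f\rangle$.

Any positive definite form on $\mathcal E$ can be written $\Omega^*(f,f)=\underline f'\mathsf R\underline f$ with $\mathsf R$ positive semidefinite. Let $F_k$ be the density of $\mathcal N(0,I+k\mathsf R)$ relative to $\mathcal N(0,I)$, truncated from above. Choose the truncation level so high that $\mathbb E\{F_k(\underline\eta_t)\underline\eta_t\underline\eta_t'\}$ is within distance one of $I+k\mathsf R$. By (13), $\sigma_0^4\Omega/(\varpi k)\to\Omega^*$ as $k\to\infty$, and so $\mathsf p(\Omega)\to\mathsf p(\Omega^*)$.

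These noises therefore approach both ends of (3). The admissible functions $F$ form a convex set, and (13) is continuous along segments. Thus every intermediate value is attained. ∎

### A.4. Proof of Theorem 3

In the basis of Step 4,
$$\tilde Q_m^{\rm SN}=(\mathsf x_n+\mathsf y_n)'\mathsf C_n^{-1}(\mathsf x_n+\mathsf y_n),\qquad\mathsf y_n=\big(\ell_n((\Delta-I)f_w)\big)_w. \tag{14}$$

**Expansion of $\mathsf y_n$.** Let $N$ be the derivation defined by $Nz^h=hz^h$. On $E_m$,
$$\Delta-I=\tfrac12\delta^2(N+2I)+O(\delta^4).$$
Take $f,u,j$ as in (10), with $h\le m+d$. Since $N(1/\phi)=\delta\,NA_n/\phi^2$,
$$Nf=N\Big(\frac{z^h}\phi\Big)-\frac{Nu}\phi-\delta\,\frac{u\,NA_n}{\phi^2}.$$
The first term has norm $O_{\mathbb P}(1)$. The second lies in $T_{\hat\theta_n}$, where $\ell_n$ vanishes. Also $\ell_n(f)=\ell_n(z^h/\phi)=O_{\mathbb P}(1)$. Therefore
$$\ell_n((\Delta-I)f)=-\tfrac12\delta^{3-j}\ell_n(U_j\,NA_n)+O_{\mathbb P}(\delta^{4-j}+\delta^2). \tag{15}$$
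The same formula holds for $z^h/\psi$, with $\mathbf A_n$ in place of $A_n$. For $w=z^h$ with $h\le m$, the coordinate of $\mathsf y_n$ is $O_{\mathbb P}(\delta^2)$.

Define the *index* of $w_h$ to be $0$ if $h\le m$, and the integer $j$ of Step 3 otherwise. Give $w_*$ the index $\lceil m_*/d\rceil$. Its coordinate is $\delta^{-1}$ times the difference of two expressions (15). The seasonal one is negligible in what follows, since
$$\lceil(\mathbf m+1)/\mathbf d\rceil\le m_*/s<m_*/d.$$

The largest index is $\kappa$. When $\kappa\ge1$, it is attained by $w_*$ in the resonant case, by $w_{m+d}$ in the nonresonant case with $d\ge1$, and by $w_{(\mathbf m+\mathbf d)s}$ if $d=0$. If $d\ge1$, the elements $z^h/\psi$ have index at most $\mathbf m<m/d\le\kappa$.

Thus $\mathsf y_n=O_{\mathbb P}(\delta^{3-\kappa}+\delta)$, which proves (i).

For $\kappa\ge3$, we obtain $\delta^{\kappa-3}\mathsf y_n\xrightarrow{\rm d}\mathsf y$, jointly with $(\mathsf x_n,\mathsf C_n)$. The coordinates of $\mathsf y$ with index below $\kappa$ are zero. Those with index $\kappa$ are
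$$\mathsf y_w=\pm\tfrac12\,\xi(\Pi^\perp R_w),\qquad R_w=U\,NA, \tag{16}$$
where $U$ is the limit of the corresponding $U_j$. If $d=0$, $A$ is replaced by $\mathbf A$.

**The limit $\mathsf y$ is nonzero.** We check with (8) that $R_w\notin T$ almost surely. If $d=0$, then $\deg R_w>\mathbf ds$, which is enough.

If $d\ge1$, put $e=\deg U\in\{1,\dots,d\}$. Then $\deg R_w=d+e$, and this lag is outside $K$ unless $\mathbf d\ge1$ and $d+e=s$. In that remaining case $e\ge2$, because $d\ne s-1$. Comparing the two highest coefficients in (9) gives
$$U=A[d]^{-j}\Big(z^e-j\,\frac{A[d-1]}{A[d]}\,z^{e-1}+\cdots\Big).$$
Since $j\ge1$,
$$R_w[s-1]=(d-1-jd)\,A[d-1]\,A[d]^{-j}\ne0,$$
and $s-1\notin K$. So $R_w\notin T$ in all cases.

The polynomial $R_w$ is a function of $\xi|_T$. Given $\xi|_T$, the variable (16) is Gaussian, and its variance is positive by (A4). Hence $\mathsf y\ne0$ almost surely.

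For $\kappa\ge4$, (14) now gives $n^{3-\kappa}\tilde Q_m^{\rm SN}\xrightarrow{\rm d}\mathsf y'\mathsf C^{-1}\mathsf y\in(0,\infty)$. This proves (iii).

**The case $\kappa=3$.** Regard $\mathsf y$ as the linear form on $H$ that maps $g_w$ to $\mathsf y_w$. As in (12),
$$\tilde Q_m^{\rm SN}\xrightarrow{\rm d}|\xi+\mathsf y|_H^2\,\Gamma_m.$$
Let $H'$ be the span of the $g_w$ with index at most two. It is a deterministic proper subspace of $H$, and $\mathsf y$ vanishes on it.

If $d\ge1$, then $R_w\in E_{2d}$ and $2d<m_*\le m+d$. So every lag of $R_w$ outside $K$ lies in $K_1$ and has index at most one. If $d=0$, the same holds because $R_w\in\mathbf E_{2\mathbf d}$ and $2\mathbf d<\mathbf m$. Thus $\Pi^\perp R_w\in H'$, and both $\mathsf y$ and $H$ are functions of $\xi|_{T\oplus H'}$.

Suppose that the noise is iid, and condition on $\xi|_{T\oplus H'}$. On the orthogonal complement of $H'$ in $H$, the form $\xi$ is then standard Gaussian. So $|\xi|_H^2$ is $|\xi|_{H'}^2$ plus a central chi-squared variable. Likewise $|\xi+\mathsf y|_H^2$ is $|\xi|_{H'}^2$ plus a chi-squared variable with the same degrees of freedom and positive noncentrality.

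The noncentral variable exceeds every positive threshold with strictly larger probability. Since $\mathbb P(|\xi|_{H'}^2\Gamma_m<x)>0$, part (ii) follows. ∎

### A.5. Proofs for Section 4.1

Here $\phi=1-\hat az$, and the basis is $z^2,\dots,z^m,z^{m+1}/\phi$. Write $Y_h=\xi(z^h)$. Then $A=Y_1z$, and for the last basis element $j=m$ and $U=Y_1^{-m}z$. Formula (4) follows from (16).

The bounds in the proof of Lemma 4 are uniform in the true parameter. So the lemma remains valid when the true coefficient is $a_n\to0$, with $\hat a-a_n$ in place of $\hat\theta_n-\theta_0$. If $\sqrt n|a_n|\to\infty$, then $\hat a/a_n\to1$ in probability. The same basis applies, with $u=\hat a^{-m}z$, and Step 5 is unchanged. By the computation leading to (15), the last coordinate of $\mathsf y_n$ is
$$-\frac{\hat a^{1-m}}{2n}\,\ell_n(z^2/\phi^2)+O_{\mathbb P}\big(n^{-1}+n^{-2}|a_n|^{-m}\big).$$
It is of exact order $(n|a_n|^{m-1})^{-1}$, and the other coordinates tend to zero. The two regimes follow from (14).

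Finally, let the true coefficient be zero and add $1/n$ to the first entry of $\hat\Phi_m$. This adds $\hat e_tX_{t-1}/\sum_j\dot e_j^2$ to the first coordinate of $\hat v_t$, where $X_0$ is set to zero. Use the basis $f,z^2,\dots,z^m$ of $E_m$, with $f=n\sum_{h=1}^m\hat a^{h-1}z^h$.

For $m\ge3$ we have $n\hat a^m=o_{\mathbb P}(1)$, so $(I-\Pi_n)f$ and $\ell_n(f)$ tend to zero. By (15), so does $\ell_n(\Delta f)$. The partial sum process attached to $f$ is now $G_n(z/\phi)+o_{\mathbb P}(1)$, which converges to the bridge of $\mathbb B(z)$. For iid noise, both statistics therefore converge to
$$(0,Y_2,\dots,Y_m)\,V_m^{-1}\,(0,Y_2,\dots,Y_m)',$$
whose law is that of $\chi^2_{m-1}\Gamma_m$. ∎
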